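# Quantization Without Sorting: Tight Time Bounds for Inner Product Aware Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive stochastic quantization chooses $s$ values for a vector $w\in\mathbb R^d$ and rounds every entry to these values without bias. White and Singal proposed choosing them to minimize the average ($\mathsf{ADV}$) or maximum ($\mathsf{MDV}$) variance of inner products with the rounded vector. They gave $(1+\varepsilon)$-approximations in time $O(d\log(d/\varepsilon))$ and randomized time $O(d\log(s/\varepsilon))$, respectively. A later algorithm of Chi and Lian solves $\mathsf{ADV}$ exactly in time $O(d\log d)$.

We show that the deterministic algebraic complexity of $(1+\varepsilon)$-approximating $\mathsf{ADV}$ is
$$\Theta\big(d\log\min\{d,\ s/\varepsilon\}\big)$$
for all $4\le s<d$ and $0\le\varepsilon\le1$. The algorithm allows arbitrary weights, and the lower bound holds already for the ordinary mean-squared error. On a word RAM, the algorithm runs in time $O(d)$ whenever $s^2/\varepsilon\le d^{1-\Omega(1)}$.

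For $\mathsf{MDV}$, we give a deterministic algorithm with optimal runtime $O(d\log s)$ for every $\varepsilon\ge2^{-d/s}$.

## 1 Introduction

Quantized weights and embeddings are mostly used through inner products, so it makes sense to choose quantization values that keep inner products accurate. Choosing them separately for each vector improves accuracy, but it requires solving an optimization problem for every vector. This paper determines how long that optimization takes.

Let $w\in\mathbb R^d$, and let $Q\subset\mathbb R$ be a finite set with $\min Q\le\min_i w_i$ and $\max Q\ge\max_i w_i$. *Standard stochastic quantization* rounds each $w_i$, independently and without bias, to one of its two neighbors in $Q$. Call the result $\widehat{\mathbf w}$. White and Singal [WS26] introduced the following objectives.

**Definition 1 (Maximum Directional Variance).**
$$\mathsf{MDV}(w,Q)=\max_{\|x\|_2\le1}\operatorname{Var}\langle\widehat{\mathbf w},x\rangle,\qquad \mathsf{MDV}(w,s)=\min_{|Q|\le s}\mathsf{MDV}(w,Q).$$

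**Definition 2 (Average Directional Variance).** For a distribution $\mathcal X$ on $\mathbb R^d$,
$$\mathsf{ADV}(w,Q)=\mathbb E_{\mathbf x\sim\mathcal X}\big[\operatorname{Var}_{\widehat{\mathbf w}}\langle\widehat{\mathbf w},\mathbf x\rangle\big],\qquad \mathsf{ADV}(w,s)=\min_{|Q|\le s}\mathsf{ADV}(w,Q).$$

The main algorithmic theorems of [WS26] are $(1+\varepsilon)$-approximations for these two objectives. We improve both and prove lower bounds, as summarized in Table 1.

**Table 1.** Time to find a $(1+\varepsilon)$-approximation on unsorted input.

| Objective | [WS26] | Using [CL26] | This paper |
|---|---|---|---|
| $\mathsf{ADV}$ | $O(d\log(d/\varepsilon))$ | $O(d\log d)$ | $\Theta(d\log\min\{d,s/\varepsilon\})$ for $s\ge4$ |
| $\mathsf{ADV}$, word RAM | $O(d\log(d/\varepsilon))$ | integer sorting $+\,O(d\log s)$ | $O(d)$ for $s^2/\varepsilon\le d^{1-\Omega(1)}$ |
| $\mathsf{MDV}$ | $O(d\log(s/\varepsilon))$, randomized | not applicable | $\Theta(d\log s)$ for $\varepsilon\ge2^{-d/s}$, deterministic |

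The results separate the objectives. With $s=4$ and $\varepsilon=1/d$, the algebraic complexity of $\mathsf{MDV}$ is $\Theta(d)$, while that of $\mathsf{ADV}$ is $\Theta(d\log d)$.

### 1.1 Preliminaries

**The objectives.** Let $t^\downarrow\le t\le t^\uparrow$ be the closest elements of $Q$ on either side of $t$, and put $\operatorname{Var}(t,Q)=(t^\uparrow-t)(t-t^\downarrow)$. With $\lambda_i=\mathbb E[\mathbf x_i^2]$, independence gives
$$\mathsf{MDV}(w,Q)=\max_i\operatorname{Var}(w_i,Q),\qquad \mathsf{ADV}(w,Q)=\sum_i\lambda_i\operatorname{Var}(w_i,Q).$$
As in [WS26], the weights $\lambda_i\ge0$ are part of the input. Unit weights give the classical adaptive stochastic quantization (ASQ) problem. Throughout, $2\le s<d$ and $\varepsilon\le1$. For $\mathsf{ADV}$ we allow $\varepsilon=0$, with $s/0=\infty$. Logarithms have base 2, and $t_+=\max\{t,0\}$.

**The model.** Unless stated otherwise, arithmetic operations, square roots and comparisons on reals take unit time, and the floor function is unavailable. Our lower bounds hold for algebraic computation trees, the non-uniform version of this model.

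A $(1+\varepsilon)$-*approximation algorithm* returns a set $Q$ of size at most $s$ whose cost is at most $1+\varepsilon$ times the optimum, together with that cost. The set can be padded to size exactly $s$ without increasing its cost. Evaluating a given set takes $O(d\log s)$ time, so reporting the cost does not affect our algebraic upper bounds. For constant $s$ it does not affect the lower bounds either.

## 2 Background and Motivation

**Earlier algorithms.** Zhang et al. [ZLKALZ17] solved ASQ in time $O(d^2s)$, and Ben-Basat et al. [BBMV24] reduced this to $O(d\log d+ds)$. Once $w$ is sorted, $\mathsf{ADV}$ is a shortest path problem with a prescribed number of edges in a Monge graph, so the algorithms of [AST94, Sch98] apply [WS26]. Chi and Lian [CL26] recently solved that path problem in time $O(d\log s)$. Sorting is therefore the remaining bottleneck. Chi and Lian also observe an $\Omega(d\log d)$ lower bound for the related problem of exact one-dimensional $k$-means with $k=d/2$.

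The known ASQ algorithms that avoid sorting have bicriteria guarantees. They use $2s-2$ values, and either incur an additive error [BBMV24] or require unit weights [WS26]. We ask whether sorting can be avoided with $s$ values, arbitrary weights and relative error.

**Ideas we build on.** Sorting only as far as queries require is the deferred data structuring of Karp, Motwani and Raghavan [KMR88]. Our dynamic program over rounded costs follows the histogram algorithms of Guha, Koudas and Shim [GKS06]. The bottleneck estimate for $\mathsf{ADV}$ and the greedy test for $\mathsf{MDV}$ are from [WS26].

Combining these directly with parametric search [Meg79] leaves an extra $d\log\log d$ term. A similar term appears in Cabello's algorithm for $k$-center on a Pareto front [Cab20]. We remove it by repeatedly finding a small set that meets an unknown certificate, as in Clarkson's algorithm [Cla95] and the witness set method [BHKR05]. We charge the work by the local ratio rule [BE81]. Witness sets and local ratio were combined earlier in [HL20].

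Our lower bound uses Ben-Or's component bound [Ben83] and Kashin's almost Euclidean subspaces [Kas77].

## 3 Theoretical Results

### 3.1 Lower Bounds

**Theorem 1.** *Let $4\le s<d$ and $0\le\varepsilon\le1$. Every algebraic computation tree that $(1+\varepsilon)$-approximates $\mathsf{ADV}$ has depth $\Omega(d\log\min\{d,s/\varepsilon\})$, even if all $\lambda_i=1$. Every tree that $(1+\varepsilon)$-approximates $\mathsf{MDV}$ has depth $\Omega(d\log s)$.*

The $d\log s$ term follows from a standard count of connected components. The dependence on $\varepsilon$ is harder to obtain. When $d\gg1/\varepsilon$, a single entry of a typical instance has little influence on the optimum. Entries can then be moved one at a time without forcing the algorithm to change its answer.

We first construct instances on which an approximate optimum for $s=4$ certifies that a vector is close, in $\ell_2$, to a grid with $\operatorname{poly}(1/\varepsilon)$ values per coordinate. That neighborhood of the grid may be connected. We show that intersecting it with a thin tube around a translate of a Kashin subspace breaks it into many small components. The tube is defined by a single quadratic inequality, so it costs almost nothing in Ben-Or's bound. The proof is in Appendix B.

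### 3.2 Algorithms for $\mathsf{ADV}$

**Theorem 2.** *There is a deterministic $(1+\varepsilon)$-approximation algorithm for $\mathsf{ADV}$, with arbitrary nonnegative weights, whose runtime is $O(d\log\min\{d,s/\varepsilon\})$.*

The algorithm partitions $w$ around medians, but splits a block only when it needs to look inside. It first solves a bottleneck version of the problem in time $O(d\log s)$, which estimates the optimum within a factor of $s$. It then computes how far along the sorted order one can get with each number of values and each rounded budget. This requires only $\operatorname{poly}(s/\varepsilon)$ binary searches.

With integer input, word operations make the partitioning cheaper.

**Theorem 3.** *Fix $\gamma>0$. Suppose that all $w_i$ and $\lambda_i$ are integers that fit in a machine word, and that $s^2/\varepsilon\le d^{1-\gamma}$. There is a deterministic word RAM algorithm that $(1+\varepsilon)$-approximates $\mathsf{ADV}$ in time $O(d)$.*

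Both theorems are proved in Appendix C.

### 3.3 Algorithms for $\mathsf{MDV}$

**Theorem 4.** *For $\varepsilon>0$, there is a deterministic $(1+\varepsilon)$-approximation algorithm for $\mathsf{MDV}$ with runtime*
$$O\big(d\log s+s\cdot\log\min\{s,2d/s\}\cdot\log(2/\varepsilon)\big).$$
*This is always $O(d\log(s/\varepsilon))$, and it is $O(d\log s)$ for $\varepsilon\ge2^{-d/s}$.*

The algorithm of [WS26] uses an approximate coreset of size $O(s/\sqrt\varepsilon)$. When $s$ is too small for sorting to be affordable, we instead find at most $s+1$ entries whose optimal value is *exactly* $\mathsf{MDV}(w,s)$. The numerical search then runs on those entries alone. The proof is in Appendix D.

## 4 Discussion

**Limitations.**

- Theorem 1 concerns deterministic algebraic algorithms that use $s$ values and report their cost. It does not cover sampling with a failure probability, or bucketing with the floor function. Theorem 3 shows that the model matters.
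- Our results are asymptotic. We have not implemented the algorithms, and several subroutines have large constants.

**Future Work.**

- Does linear time on the word RAM extend to all $s$?
- Can a bounded-error randomized algebraic algorithm approximate weighted $\mathsf{ADV}$ in time $O(d\log s+\operatorname{poly}(1/\varepsilon))$?

## References

[AKMSW87] A. Aggarwal, M. Klawe, S. Moran, P. Shor, R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 1987.

[AST94] A. Aggarwal, B. Schieber, T. Tokuyama. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. *Discrete Comput. Geom.*, 1994.

[BBMV24] R. Ben-Basat, Y. Ben-Itzhak, M. Mitzenmacher, S. Vargaftik. Optimal and approximate adaptive stochastic quantization. *NeurIPS*, 2024.

[BE81] R. Bar-Yehuda, S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms*, 1981.

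[Ben83] M. Ben-Or. Lower bounds for algebraic computation trees. *STOC*, 1983.

[BFPRT73] M. Blum, R. Floyd, V. Pratt, R. Rivest, R. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.*, 1973.

[BHKR05] R. Bruce, M. Hoffmann, D. Krizanc, R. Raman. Efficient update strategies for geometric computing with uncertainty. *Theory Comput. Syst.*, 2005.

[BPR06] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[Cab20] S. Cabello. Faster distance-based representative skyline and $k$-center along Pareto front in the plane. arXiv:2012.15381.

[CL26] S. Chi, J. Lian. A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194.

[Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

[FZ17] G. Frederickson, S. Zhou. Optimal parametric search for path and tree partitioning. arXiv:1711.00599.

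[GKS06] S. Guha, N. Koudas, K. Shim. Approximation and streaming algorithms for histogram construction problems. *ACM Trans. Database Syst.*, 2006.

[HL20] M. Halldórsson, M. de Lima. Query-competitive sorting with uncertainty. arXiv:2012.09475.

[HT02] Y. Han, M. Thorup. Integer sorting in $O(n\sqrt{\log\log n})$ expected time and linear space. *FOCS*, 2002.

[Kas77] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977.

[KMR88] R. Karp, R. Motwani, P. Raghavan. Deferred data structuring. *SIAM J. Comput.*, 1988.

[Meg79] N. Megiddo. Combinatorial optimization with rational objective functions. *Math. Oper. Res.*, 1979.

[Sch98] B. Schieber. Computing a minimum weight $k$-link path in graphs with the concave Monge property. *J. Algorithms*, 1998.

[WS26] N. White, K. Singal. Inner product aware quantization: Provably fast, accurate, and adaptive algorithms. arXiv:2606.00289.

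[ZLKALZ17] H. Zhang, J. Li, K. Kara, D. Alistarh, J. Liu, C. Zhang. ZipML: Training linear models with end-to-end low precision, and a little bit of deep learning. *ICML*, 2017.

## A Technical Preliminaries

### A.1 Results from the Literature

**Lemma A.1** ([WS26, Appendices D and F]). *Some optimal set for $\mathsf{ADV}$ consists of entries of $w$, including the smallest and the largest. For $\mathsf{MDV}$, some set of at most $s$ entries has cost at most $4\,\mathsf{MDV}(w,s)$.*

A matrix $A$ is *Monge* if $A[i,j]+A[i',j']\le A[i,j']+A[i',j]$ whenever $i\le i'$ and $j\le j'$. It is *sorted* if its rows are nondecreasing and its columns are nonincreasing.

**Lemma A.2.** *Let $A$ have at most $N$ rows and at most $N$ columns, with constant-time access to entries.*

1. *[AKMSW87] If $A$ is Monge, all its row minima can be found in time $O(N)$.*
2. *[CL26, Theorem 1.2] If $A$ is an $N\times N$ Monge matrix, a cheapest increasing path from $1$ to $N$ with a prescribed number of edges, under edge weights $A[i,j]$, can be found in time $O(N\log N)$.*
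3. *[FZ17, Lemma 2.1] If $A$ is sorted, its least entry that passes a monotone test can be found with $O(\log N)$ tests and $O(N)$ further time.*

**Lemma A.3** ([HT02]). *On a word RAM, $n$ distinct integers can be split deterministically, in time $O(n)$, into sets $X_1<X_2<\cdots$ of size at most $\sqrt n$ each.*

**Lemma A.4** ([BPR06, Chapter 10]). *For real univariate polynomials of degree at most $D$, each of the following takes $\operatorname{poly}(D)$ arithmetic operations and comparisons: computing exact representations (Thom encodings) of the real roots, comparing two roots, and finding the sign of a polynomial at a root.*

**Lemma A.5** ([Kas77]). *There is a constant $c_0\in(0,1]$ such that every $\mathbb R^n$ has a subspace $E$ of dimension at least $n/2$ on which $\|z\|_1\ge c_0\sqrt n\,\|z\|_2$.*

**Lemma A.6** ([Ben83]). *Suppose an algebraic computation tree of depth $T$ accepts exactly the set $A\subseteq\mathbb R^n$. Let $Z$ be either $\mathbb R^n$ or the solution set of one quadratic inequality. Then $A\cap Z$ has at most $2^{O(n+T)}$ connected components.*

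*Proof.* Ben-Or shows that a subset of $\mathbb R^N$ defined by equations and $h$ inequalities, all of degree at most two, has $2^{O(N+h)}$ components. Introduce a variable for each operation on a root-to-leaf path. The inputs that follow the path are then the projection of such a set, with $N+h=O(n+T)$. Intersecting with $Z$ adds at most one inequality, and there are at most $3^T$ leaves. ∎

### A.2 The Partition Tree

Break ties among entries by index. Let $u_1\le\dots\le u_d$ be the entries in order of *rank*, and let $\mu_r$ be the weight of $u_r$. Our algorithms need not compute this whole order.

The nodes of the *partition tree* are intervals of ranks. Initially it has only the root $[1,d]$. *Splitting* a non-singleton leaf $I$ partitions its entries around their median, in time $O(|I|)$ [BFPRT73]. A non-singleton node at depth $\ell$ has size at most $\lceil d/2^\ell\rceil\le2d/2^\ell$.

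A rank $r$ is *exposed* if it is the first or last rank of a leaf. For each exposed rank we store $u_r$ and the three prefix sums $\sum_{i\le r}\mu_iu_i^a$, for $a=0,1,2$. This takes $O(d)$ time at the root and $O(|I|)$ time per split.

A *search* takes a predicate that holds on a nonempty prefix of the ranks, and finds the last rank at which it holds. It descends from the root to a singleton, splitting nodes as needed. At each node it tests the first rank of the right child, which is exposed.

**Lemma A.7** (cf. [KMR88]). *Any $k$ adaptively chosen searches spend $O(d\log(2k))$ time on splits.*

*Proof.* They split at most $\min\{2^\ell,k\}$ nodes at depth $\ell$, and $\sum_\ell\min\{2^\ell,k\}\cdot2d/2^\ell=O(d\log(2k))$. ∎

The next lemma is what removes the $d\log\log d$ term. Let $B$ be a fixed set of at most $k$ ranks, unknown to the algorithm. An *adviser for $B$* is a procedure that inspects the current leaves and either halts, or lists at most $k$ non-singleton leaves, at least one of which meets $B$.

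**Lemma A.8.** *For $k\ge2$, we can split nodes so that an adviser halts within $O(k^2\log d)$ calls. The tree has $O(k^2\log d)$ leaves throughout, and the splits take $O(d\log k)$ time.*

*Proof.* First split all non-singleton nodes of depth less than $\ell_0=\lceil2\log k\rceil$. This takes $O(d\log k)$ time and creates at most $2k^2$ leaves.

Let $h=\lceil\log d\rceil$. Give each non-singleton node $I$ of depth at least $\ell_0$ the price $|I|+d/(k^2h)$. Whenever the adviser returns a list, pay the same amount toward every listed leaf, stopping when one of them is fully paid. Split that leaf.

For each $b\in B$, the priced nodes that contain $b$ have total price at most
$$\sum_{\ell\ge\ell_0}\frac{2d}{2^\ell}+h\cdot\frac d{k^2h}\le\frac{5d}{k^2}.$$
So nodes that meet $B$ receive at most $5d/k$ in total. They receive at least a $1/k$ fraction of every round's payment, so the total payment is at most $5d$.

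Every node split in these rounds is fully paid. Hence the sizes of these nodes sum to at most $5d$, and there are at most $5k^2h$ of them. Each round splits one. ∎

## B Proof of the Lower Bounds

### B.1 Testing Closeness to a Grid

Let $m\ge2$ divide $n$. Let $Y$ be the set of vectors in $\{1,\dots,m\}^n$ in which each value occurs exactly $n/m$ times.

**Lemma B.1.** *There is a constant $\kappa>0$ with the following property. Suppose a tree of depth $T$ accepts a set $A\supseteq Y$, and every point of $A$ is within Euclidean distance $\kappa\sqrt n$ of $\mathbb Z^n$. Then $T\ge\Omega(n\log m)-O(n)$.*

*Proof.* Take $E$ and $c_0$ from Lemma A.5, and let $\Pi$ be the orthogonal projection onto $E^\perp$. Set $\kappa=c_0^2/100$ and $r=c_0/2$.

We have $|Y|=n!/((n/m)!)^m\ge(m/e)^n$. The set $\Pi Y$ lies in a ball of radius $m\sqrt n$ in a space of dimension at most $n/2$. By the usual volume bound, this ball can be covered by $(3m/\kappa)^{n/2}$ balls of radius $\kappa\sqrt n$. So for some center $a$, the tube
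$$Z=\{x:\|\Pi x-a\|_2^2\le\kappa^2n\}$$
contains at least $m^{n/2}2^{-O(n)}$ points of $Y$.

Fix $y\in Y\cap Z$. We claim that no $x\in A\cap Z$ satisfies $\|x-y\|_2=r\sqrt n$. Suppose one does. Choose $x'\in\mathbb Z^n$ within distance $\kappa\sqrt n$ of $x$, and put $z=x'-y\in\mathbb Z^n$. Then
$$(r-\kappa)\sqrt n\le\|z\|_2\le(r+\kappa)\sqrt n,\qquad\|\Pi z\|_2\le3\kappa\sqrt n.$$
Since $z$ is integral, $\|z\|_1\le\|z\|_2^2$. The vector $z'=z-\Pi z\in E$ therefore satisfies
$$\|z'\|_1\le\big((r+\kappa)^2+3\kappa\big)n\le0.3\,c_0^2n,$$
whereas
$$c_0\sqrt n\,\|z'\|_2\ge c_0(r-4\kappa)n\ge0.46\,c_0^2n.$$
This contradicts Lemma A.5 and proves the claim.

By the claim, the component of $A\cap Z$ containing $y$ lies within distance $r\sqrt n\le\sqrt n$ of $y$. Every integer point in this component is thus within $\ell_1$-distance $n$ of $y$, and there are at most $2^n\binom{2n}n\le8^n$ such points. Hence $A\cap Z$ has at least $m^{n/2}2^{-O(n)}$ components. Apply Lemma A.6. ∎

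### B.2 A Grid Test from Four Quantization Values

Consider a weighted instance with smallest entry $0$ and largest entry $1$. Its *profile* is the concave piecewise linear function $H$ with $H(0)=H(1)=0$ whose slope drops, at each interior point, by the total weight at that point.

**Lemma B.2.** *For $0\le p\le q\le1$,*
$$\sum_i\lambda_i(w_i-p)_+(q-w_i)_+=2\int_p^qH-(q-p)\big(H(p)+H(q)\big).\tag{1}$$
*Consequently, with $\Gamma_H(p,q)=qH(p)+(1-p)H(q)$,*
$$\mathsf{ADV}(w,\{0,p,q,1\})=2\int_0^1H-\Gamma_H(p,q).\tag{2}$$

*Proof.* The function $H(t)$ is an affine function minus $\sum_i\lambda_i(t-w_i)_+$. The right side of (1) is linear in $H$ and vanishes on functions that are affine on $[p,q]$. On the function $-(t-w_i)_+$ with $p<w_i<q$, it equals
$$-(q-w_i)^2+(q-p)(q-w_i)=(w_i-p)(q-w_i).$$
This proves (1). Summing (1) over $[0,p]$, $[p,q]$ and $[q,1]$ gives (2). ∎

We now construct a profile for which every $p$ in a whole interval belongs to an optimal set.

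**The construction.** Put
$$\eta=\frac1{100m},\qquad\omega=\frac1{100n},\qquad p_k=\frac14+k\eta\quad(0\le k\le m),$$
and let $J=[p_0,p_m]=[0.25,0.26]$. For $x\in J^n$ and $p\in J$, define
$$L_x(p)=p+\tfrac12-\omega\sum_{i=1}^n(p-x_i)_+.$$
This function is concave, with slopes in $[0.99,1]$ and values in $[0.75,0.76]$. Call $x$ *balanced* if each of $p_1,\dots,p_m$ occurs $n/m$ times in it. All balanced vectors give the same function, which we call $L$.

For $0\le k<m$, let $\ell_k(p)=\alpha_k-\beta_k(1-p)$ be the affine function that agrees with $L$ on $[p_k,p_{k+1}]$. Explicitly,
$$\beta_k=1-k\eta\in[0.99,1],\qquad\alpha_k=\tfrac32-\eta\sum_{i=1}^k(1-p_i)\in[1.4925,1.5].$$
Put $q_k=1/\alpha_k$, so that $2/3=q_0<\dots<q_{m-1}<0.671$. Let $H$ interpolate linearly between the points
$$(0,0),\qquad(p_k,L(p_k))_{0\le k\le m},\qquad(q_k,\beta_kq_k)_{0\le k<m},\qquad(1,0).$$
Any function $G$ with $G(q_k)=\beta_kq_k$ satisfies
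$$\Gamma_G(p,q_k)=1+q_k\big(G(p)-\ell_k(p)\big).\tag{3}$$

For $1\le k<m$, equation (3) gives $\Gamma_H(p_k,q_{k-1})=\Gamma_H(p_k,q_k)=1$. So the slope of $H$ on $[q_{k-1},q_k]$ is $-L(p_k)/(1-p_k)$. The slopes of $H$, from left to right, are therefore as follows.

| Interval | Slope |
|---|---|
| $[0,p_0]$ | $3$ |
| $J$ | decreasing, in $[0.99,1]$ |
| $[p_m,q_0]$ | some $\sigma\in(-1,0)$ |
| $[q_0,q_{m-1}]$ | decreasing, in $[-1.03,-1]$ |
| $[q_{m-1},1]$ | $-\beta_{m-1}/(\alpha_{m-1}-1)\in[-2.04,-1.98]$ |

Thus $H$ is concave and $0\le H\le0.76$.

Call $x\in J^n$ *admissible* if $\sum_ix_i$ and $\sum_ix_i^2$ take the same values as for a balanced vector. For admissible $x$, the function $D=L_x-L$ vanishes at both ends of $J$. It also satisfies $\int_JD=0$, because $\int_J(p-x_i)_+\,dp=(p_m-x_i)^2/2$. Extend $D$ by zero outside $J$.

Then $H+D$ is the profile of the following instance $W_x$:

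- the entries $x_1,\dots,x_n$, each with weight $\omega$;
- $m+2$ *background* entries: $p_0$ with weight $2$, $p_m$ with weight $0.99-\sigma$, and each $q_k$ with weight equal to the drop in the slope of $H$ at $q_k$;
- the entries $0$ and $1$, whose weights are irrelevant.

The background does not depend on $x$, and its total weight is less than $6$. Let $F(x)=\mathsf{ADV}(W_x,4)$ and $F_0=2\int_0^1H-1$. Note that $F_0<1$.

**Lemma B.3.** *If $x$ is balanced, then $F(x)=F_0$. If $x$ is admissible and $F(x)\ge F_0-\delta$ for some $\delta\ge0$, then*
$$\sum_i\operatorname{dist}\big(x_i,\{p_0,\dots,p_m\}\big)^2\le n\sqrt\delta.$$

*Proof.* Let $x$ be balanced. By Lemma A.1 and (2), we must show that the maximum of $\Gamma_H(p,q)$ over entries $p\le q$ is $1$.

- If $p\in J$ and $q=q_k$, then (3) and $L\le\ell_k$ give $\Gamma_H(p,q)\le1$, with equality at $p=p_k$.
- If $p=0$ or $q=1$, then $\Gamma_H(p,q)\le0.76$.
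- In all other cases $q-p\le0.01$, so $\Gamma_H(p,q)\le1.01\cdot0.76<1$.

Now let $x$ be admissible with $F(x)\ge F_0-\delta$. For $p\in[p_k,p_{k+1}]$, apply (2) and (3) to $H+D$. Since $\int D=0$, we get $F(x)\le F_0-q_kD(p)$. Hence $D\le1.5\,\delta$ on $J$, and
$$\int_J|D|=2\int_JD_+\le0.03\,\delta.$$
The function $D$ is $0.01$-Lipschitz and vanishes outside $J$, so $\int_J|D|\ge100\|D\|_\infty^2$. Therefore $\|D\|_\infty\le0.02\sqrt\delta$.

Finally, apply (1) to $H+D$ on each interval $[p_k,p_{k+1}]$. The function $H$ is affine on each of them, so
$$\omega\sum_i\operatorname{Var}(x_i,\{p_0,\dots,p_m\})=2\int_JD-\eta\sum_{k=0}^{m-1}\big(D(p_k)+D(p_{k+1})\big)\le0.02\,\|D\|_\infty.$$
Each variance is at least the squared distance from $x_i$ to the grid. Dividing by $\omega$ finishes the proof. ∎

### B.3 Proving Theorem 1

Let $T$ be the depth of the tree. The tree must read every entry, since an unread entry could exceed $\max Q$. So $T=\Omega(d)$, and it suffices to prove each bound up to an additive $O(d)$.

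**Dependence on $s$.** For $\mathsf{MDV}$, and for $\mathsf{ADV}$ with unit weights, the reported cost is zero exactly when $w$ has at most $s$ distinct values.

If $s\le d/2$, fix the first $s$ entries to $1,\dots,s$. The zero-cost inputs are then $s^{d-s}$ isolated points. If $s>d/2$, leave $s+1$ entries free and make the rest copies of the first. The positive-cost inputs then have $(s+1)!$ components. In both cases Lemma A.6 gives $T=\Omega(d\log s)$.

**Dependence on $\varepsilon$.** Let $N=\min\{d,1/\varepsilon\}$. Since $\min\{d,s/\varepsilon\}\le sN$, it remains to prove $T=\Omega(d\log N)$ for $\mathsf{ADV}$. By the bounds already shown, we may assume that $s\le\sqrt d$ and that $N$ exceeds a large constant. Let $m=\lfloor N^{1/6}\rfloor$, and let $n$ be the largest multiple of $m$ that is at most $d/1000$.

Given an admissible $x$, build a unit-weight vector $w$ from:

- one copy of each of $x_1,\dots,x_n,0,1$;
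- $\lceil\mu/\omega\rceil$ copies of each background entry of weight $\mu$;
- the *far* entries $1+jd$ for $1\le j\le s-4$.

These are at most $601n+m+s\le d$ entries. Pad with zeros to dimension $d$.

By Lemma A.1, some optimal set consists of entries and contains both extremes. If it omitted $1$ or a far entry, that entry would have variance at least $0.3d$. But the set consisting of $0$, $1$ and all far entries costs at most $d/4$. So the optimal set contains all of these, and has at most two further values. Rounding up the weights adds at most $\omega/4$ per background entry to the cost of such a set. Hence
$$F(x)\le\omega\cdot\mathsf{ADV}(w,s)\le F(x)+m/n.$$

Consider the tree that accepts $x$ if it is admissible and the cost reported on $w$ is at least $F_0/\omega$. It has depth $T+O(d)$. By Lemma B.3, it accepts every balanced vector.

Since $0\le F_0<1$, every accepted vector satisfies $F(x)\ge F_0-\delta$, where
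$$\delta=\varepsilon+m/n=O(N^{-5/6}).$$
Change variables by $x_i\mapsto(x_i-1/4)/\eta$. The balanced vectors become the set $Y$. By Lemma B.3, the distance from any accepted vector to $\mathbb Z^n$ becomes at most
$$100m\,\delta^{1/4}\sqrt n=O(N^{-1/24})\sqrt n\le\kappa\sqrt n.$$
Lemma B.1 now gives $T\ge\Omega(d\log N)-O(d)$. ∎

## C Average Directional Variance

For any two ranks $i,j$, define
$$C(i,j)=\sum_r\mu_r(u_r-u_i)_+(u_j-u_r)_+.$$
This is zero when $j\le i$. Each summand is the product of a nonnegative nonincreasing function of $i$ and a nonnegative nondecreasing function of $j$. So $C$ is both sorted and Monge. For $i<j$, expanding $\sum_{i<r\le j}\mu_r(u_r-u_i)(u_j-u_r)$ shows that $C(i,j)$ can be computed in constant time once $i$ and $j$ are exposed.

A *walk* is a sequence of ranks $i_1,\dots,i_s$ with $i_1=1$ and $i_s=d$, not necessarily increasing. Its cost is $\sum_jC(i_j,i_{j+1})$.

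The set $Q=\{u_{i_1},\dots,u_{i_s}\}$ costs no more than the walk. Indeed, an entry $t\notin Q$ satisfies $u_{i_j}<t<u_{i_{j+1}}$ for some $j$, and its variance is at most $(t-u_{i_j})(u_{i_{j+1}}-t)$. For nondecreasing walks the two costs are equal. By Lemma A.1, the minimum cost of a walk is therefore $\mathrm{OPT}=\mathsf{ADV}(w,s)$.

### C.1 An $s$-approximation

Let $M$ be the minimum of $\max_jC(i_j,i_{j+1})$ over all walks. This is the objective $\mathsf{MixDV}$ of [WS26], and
$$M\le\mathrm{OPT}\le sM.$$

For $t\ge0$, let $g_t(i)=\max\{j:C(i,j)\le t\}$. This is at least $i$, and it is nondecreasing in both $i$ and $t$. The *greedy sequence at $t$* starts at $1$ and applies $g_t$ a total of $s-1$ times. By induction, it dominates every walk whose steps each cost at most $t$. So it ends at $d$ if and only if $t\ge M$.

Let $a_1,\dots,a_s$ be the greedy sequence at $M$. If $M>0$, let $M^-$ be the largest entry of $C$ below $M$, and let $b_1,\dots,b_s$ be the greedy sequence at $M^-$. Then $a_s=d$ and $b_s<d$.

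**Lemma C.1.** *The value $M$ can be computed in time $O(d\log s+s^6\log^4d)$.*

*Proof.* Let $B$ consist of all $a_j$ and, if $M>0$, all $b_j$. We construct an adviser for $B$ with $k=2s$.

Define the *coarse sequence at $t$* as follows. The leaf $I_1$ contains rank $1$, and $I_{j+1}$ is the leaf containing $g_t(\max I_j)$. Equivalently, $I_{j+1}$ is the last leaf $I$ with $C(\max I_j,\min I)\le t$, so it can be found from exposed ranks alone.

Among the values $C(\max I,\min I')$ over all pairs of leaves, the adviser finds the least $t$ for which $d\in I_s$. It lists the non-singleton leaves among $I_1,\dots,I_s$. If there are none, it halts and returns $t$.

At threshold $M$, induction gives $\max I_j\ge a_j$, so $d\in I_s$. The coarse sequence is unchanged if we lower $M$ to the largest candidate value not exceeding it. Such a candidate exists because $0$ is one. Hence the adviser's $t$ exists, and $t\le M$. If the adviser halts, the singletons $I_j$ form a walk whose steps cost at most $t$, so $t=M$.

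It remains to check that every list meets $B$.

1. Suppose $t=M$, and let $I_j$ be the first non-singleton leaf of the sequence. By induction, $I_l=\{a_l\}$ for all $l<j$. So $a_j\in I_j$.
2. Suppose $t<M$, so that $t\le M^-$. Let $j$ be the first index with $\max I_j>b_j$. It exists because $\max I_s=d>b_s$. If $j=1$, then $\min I_j=b_j$. Otherwise,
$$\min I_j\le g_t(\max I_{j-1})\le g_{M^-}(b_{j-1})=b_j.$$
In either case, $I_j$ is a non-singleton leaf containing $b_j$.

**Runtime.** By Lemma A.8, the splits take $O(d\log s)$ time, and the numbers of calls and of leaves are both at most some $N=O(s^2\log d)$. A call takes $O(N^2\log N)$ time, by sorting the candidate values and binary searching among them. ∎

### C.2 A $(1+\varepsilon)$-approximation

If $M=0$, the greedy sequence at $0$ is optimal, and we find it with $s-1$ searches. So assume that $M>0$ and $\varepsilon>0$.

> **Algorithm 1.** For $U=M,2M,4M,\dots$:
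>
> 1. Set $\delta=\varepsilon U/(2s)$ and $K=\lceil2s/\varepsilon\rceil+s$. Set $r_1(k)=1$ for $0\le k\le K$.
> 2. For $j=1,\dots,s-1$ and $0\le k\le K$, use a search to find
> $$r_{j+1}(k)=\max\Big\{y:\ \min_{0\le k'\le K}\big[k'\delta+C(r_j(k'),y)\big]\le k\delta\Big\},$$
> and record a minimizing $k'$.
> 3. If $r_s(k)=d$ for some $k$, take the least such $k$. Follow the recorded choices backward and return the resulting walk.

**Lemma C.2.** *Algorithm 1 returns a walk of cost at most $(1+\varepsilon)\mathrm{OPT}$. It makes $O(s^2\varepsilon^{-1}\log s)$ searches and takes $O(s^2\varepsilon^{-1}\log^2d)$ time apart from splits.*

*Proof.* The predicate in Step 2 holds at $y=1$, by taking $k'=0$. It is monotone in $y$, so the search is valid. By induction on $j$, the recorded choices give a sequence of $j$ ranks from $1$ to $r_j(k)$ of cost at most $k\delta$.

Fix an optimal walk $i_1,\dots,i_s$, and put $k_j=\sum_{l<j}\lceil C(i_l,i_{l+1})/\delta\rceil$. We claim that $r_j(k_j)\ge i_j$ whenever $k_j\le K$. This holds for $j=1$, and the inductive step follows from
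$$k_j\delta+C(r_j(k_j),i_{j+1})\le k_j\delta+C(i_j,i_{j+1})\le k_{j+1}\delta.$$

We have $k_s\le\mathrm{OPT}/\delta+s$. So once $U\ge\mathrm{OPT}$, we have $k_s\le K$ and the algorithm stops. Since $M\le\mathrm{OPT}\le sM$, there are $O(\log s)$ rounds, and $U\le2\,\mathrm{OPT}$ in the last one.

In that round the chosen $k$ is at most $k_s$. This follows from the claim if $k_s\le K$, and is immediate otherwise. The returned walk thus costs at most
$$k_s\delta\le\mathrm{OPT}+\varepsilon U/2\le(1+\varepsilon)\mathrm{OPT}.$$

**Runtime.** Each round makes $O(sK)$ searches. For a fixed $j$, advance all $K+1$ searches together, one tree level at a time. The predicate for $k$ implies the predicate for $k+1$. So the ranks $y_k$ tested at any level are nondecreasing in $k$. The ranks $r_j(k')$ are nondecreasing in $k'$ for the same reason.

The matrix with entries $k'\delta+C(r_j(k'),y_k)$ is therefore Monge. By Lemma A.2(1), all tests at one level take $O(K)$ time together. One more matrix search finds the recorded minimizers. A round thus takes $O(sK\log d)$ time apart from splits. ∎

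*Proof of Theorem 2.* If $s/\varepsilon>d^{1/7}$, sort $w$ and apply Lemma A.2(2) to $C$ with $s-1$ edges. This gives an exact solution in time $O(d\log d)$, which is within the claimed bound.

Otherwise, apply Lemmas C.1 and C.2. By Lemma A.7, the splits made by Algorithm 1 take $O(d\log(s/\varepsilon))$ time. The terms $s^6\log^4d$ and $s^2\varepsilon^{-1}\log^2d$ are both $O(d)$. ∎

**Remark.** We use [CL26] only in the first case. Substituting the algorithm of [WS26] there still gives $O(d\log(s/\varepsilon))$ for all $\varepsilon>0$.

### C.3 Linear Time on the Word RAM

*Proof of Theorem 3.* After decreasing $\varepsilon$ by at most a factor of two, we may assume that $1/\varepsilon$ is an integer. Multiplying the comparisons in Algorithm 1 by $2s/\varepsilon$ makes all quantities integers of $O(1)$ words.

Apply Lemma A.3 recursively, to constant depth, to the distinct keys $(w_i,i)$. In time $O(d)$, this gives ordered blocks of size at most $d^{\gamma/2}$. Compute the prefix sums at block boundaries, and a table mapping each rank to its block.

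The first time a rank in a block is accessed, sort that block and compute its prefix sums. Any entry of $C$ can then be evaluated in time $O(d^{\gamma/2}\log d)$. Searches become ordinary binary searches over ranks.

To compute $M$, first test whether $M=0$ using the greedy sequence at $0$. If $M>0$, compute $b_2,\dots,b_s$ in turn. The rank $b_{j+1}$ is the last $y$ with $C(b_j,y)<M$. This inequality holds exactly when the greedy sequence at $C(b_j,y)$ fails to reach $d$, so we can test it without knowing $M$. Then
$$M=\min_{j<s}C(b_j,b_{j+1}+1).$$
Indeed, every term on the right is at least $M$. If all of them were larger than $M$, the greedy sequence at $M$ would be $b_1,\dots,b_s$, which does not reach $d$.

**Runtime.** Computing $M$ takes $O(s^2\log^2d)$ evaluations of $C$, and Algorithm 1 takes $O(s^2\varepsilon^{-1}\log^2d)$. We find the cost of the output by sorting its $s$ ranks and summing entries of $C$. The total time is $O(d+d^{1-\gamma/2}\log^3d)=O(d)$. ∎

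## D Maximum Directional Variance

### D.1 The Greedy Test

We recall the greedy algorithm of [WS26]. Given a finite set $R$ and a threshold $v\ge0$, it starts at $q_1=\min R$. While $j<s$ and $q_j<\max R$, *step $j$* sets
$$q_{j+1}=\min_{x\in R,\ x>q_j}f_j(x),\qquad\text{where }f_j(x)=x+\frac v{x-q_j}.$$
It *succeeds* if its last point is at least $\max R$.

On success, its points form a set of cost at most $v$. Conversely, suppose that a set $q'_1<q'_2<\cdots$ of size at most $s$ has cost at most $v$. Then $q'_j\le q_j$ by induction. Indeed, for the minimizer $x$ in step $j$, either $q'_{j+1}\le x\le q_{j+1}$, or
$$q'_{j+1}\le x+\frac v{x-q'_j}\le q_{j+1}.$$
So the greedy algorithm succeeds if and only if $v\ge\mathsf{MDV}(R,s)$.

The function $f_j$ decreases up to $q_j+\sqrt v$ and increases afterward. Each step therefore needs only the two neighbors of $q_j+\sqrt v$ in $R$. On $N>s$ sorted entries, doubling searches carry out the whole test in time $O(s\log(2N/s))$, as in [WS26].

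**Lemma D.1.** *Given $N>s$ entries with optimal value $v^*$, we can deterministically find $v\in[v^*,(1+\varepsilon)v^*]$ in time $O(N\log N+s\log(2N/s)\log(2/\varepsilon))$.*

*Proof.* Sort the entries as $x_1\le\dots\le x_N$. The matrix with entries $\max_r(x_r-x_i)_+(x_j-x_r)_+$ is sorted. Each of its entries takes $O(\log N)$ time to evaluate, since the maximum is attained next to the midpoint of $x_i$ and $x_j$.

By Lemma A.2(3), we can find in time $O(N\log N)$ the least matrix entry $v_0$ at which the greedy algorithm succeeds. The cost of any set of input entries is an entry of this matrix, so Lemma A.1 gives $v^*\le v_0\le4v^*$. Now bisect $[v_0/4,v_0]$ for $O(\log(2/\varepsilon))$ steps, and return the upper endpoint. ∎

### D.2 An Exact Coreset

**Lemma D.2.** *Given a set $R$ of $N$ reals, we can do the following in $\operatorname{poly}(N,s)$ time:*

- *represent $v_R=\mathsf{MDV}(R,s)$ as a root of a polynomial of degree $O(s)$;*
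- *find a subset $R'\subseteq R$ with $|R'|\le s+1$ and $\mathsf{MDV}(R',s)=v_R$;*
- *run the greedy algorithm at $v_R$ and compare each element of $R$ with each $q_j+\sqrt{v_R}$.*

*Proof.* Fix a sequence of greedy choices and write $q_j=P_j(v)/S_j(v)$, starting from $S_1=1$. If step $j$ chooses $x$, we may take
$$S_{j+1}=xS_j-P_j,\qquad P_{j+1}=xS_{j+1}+vS_j.$$
These polynomials have degree at most $j$. Moreover, $S_{j+1}=S_j\cdot(x-q_j)$ is positive whenever the algorithm makes these choices.

So every comparison made by the algorithm is a sign test on a polynomial in $v$ of degree $O(s)$. Comparing $x$ with $q_j+\sqrt v$ needs two such tests, on $x-q_j$ and on $(x-q_j)^2-v$. By Lemma A.4, we can perform all these tests in polynomial time at any root of a polynomial of degree $O(s)$.

If the greedy algorithm succeeds at $0$, return $v_R=0$ and $R'=\{\min R,\max R\}$. Otherwise, use parametric search [Meg79] to simulate it at an unspecified $v$ slightly below $v_R$.

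When the simulation tests a nonzero polynomial, run the greedy algorithm at each of its positive roots. Let $\rho^-$ be the largest root at which it fails, or $0$ if there is none. The required sign is the sign immediately to the right of $\rho^-$. It is given by the first nonvanishing derivative at $\rho^-$, counting the polynomial itself.

At the end, let $\rho$ be the smallest root seen at which the greedy algorithm succeeded, or $\infty$ if there was none. Then $\rho\ge v_R$. For small $\theta>0$, no nonzero tested polynomial has a root in $(v_R-\theta,\rho)$. The greedy algorithm therefore makes the same choices throughout this interval, and it fails throughout. Hence $\rho=v_R$.

Let $R'$ consist of $\min R$, $\max R$ and the $s-1$ minimizers chosen in the simulation. For $v$ slightly below $v_R$, the greedy algorithm on $R'$ produces the same points as on $R$, and so it fails. Thus $\mathsf{MDV}(R',s)\ge v_R$. The reverse inequality holds because $R'\subseteq R$. ∎

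**Lemma D.3.** *For an absolute constant $c$, we can find at most $s+1$ entries of $w$ whose optimal value is exactly $v^*=\mathsf{MDV}(w,s)$ in time $O(d\log s+(s\log d)^c)$.*

*Proof.* By Lemma D.2, there exists a set $R^*$ of at most $s+1$ entries with optimal value $v^*$. Let $q_1^*,q_2^*,\dots$ be the greedy points for $w$ at $v^*$. For each step $j$ of that run, let $\rho_j$ be the last rank with $u_{\rho_j}\le q_j^*+\sqrt{v^*}$.

Let $B$ consist of these ranks $\rho_j$, together with one rank for each element of $R^*$. Then $|B|\le2s$. We construct an adviser for $B$.

Let $R$ be the set of entries at exposed ranks. It includes both extremes of $w$. Using Lemma D.2, the adviser computes $v=\mathsf{MDV}(R,s)\le v^*$ and the greedy points $q_1,q_2,\dots$ for $R$ at $v$. Say that a leaf $I$ *straddles* step $j$ if
$$u_{\min I}\le q_j+\sqrt v<u_{\max I}.$$
Such a leaf is not a singleton, and each step has at most one. The adviser lists all straddling leaves, and halts if there are none.

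We use the following fact:
$$u_r>q_j\ \text{ and }\ f_j(u_r)<q_{j+1}\quad\Longrightarrow\quad\text{the leaf containing }r\text{ straddles step }j.\tag{4}$$
To prove it, let $I$ be the leaf containing $r$.

- If $u_{\max I}\le q_j+\sqrt v$, then $f_j(u_{\max I})\le f_j(u_r)<q_{j+1}$.
- If $u_{\min I}>q_j+\sqrt v$, then $f_j(u_{\min I})\le f_j(u_r)<q_{j+1}$.

Both cases contradict the definition of $q_{j+1}$, since the entries at the ends of $I$ belong to $R$. This proves (4).

Suppose the adviser halts. By (4), the greedy runs at $v$ on $R$ and on $w$ coincide. The run on $w$ then succeeds, so $v=v^*$. Lemma D.2 applied to $R$ gives the required entries.

It remains to check that every list meets $B$.

1. Suppose $v=v^*$, and let $j$ be the first straddled step. Applying (4) to the earlier steps gives $q_j=q_j^*$. So the leaf that straddles step $j$ contains $\rho_j$.
2. Suppose $v<v^*$. The greedy points form a valid set of size at most $s$, so some $x\in R^*$ has variance greater than $v$ under them. For some $j$, this means that $q_j<x<q_{j+1}$ and $f_j(x)<q_{j+1}$. By (4), the leaf containing the chosen rank of $x$ is listed.

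**Runtime.** Lemma A.8 with $k=2s$ bounds the time for splits by $O(d\log s)$. There are $O(s^2\log d)$ calls, each on $O(s^2\log d)$ entries, and each takes polynomial time by Lemma D.2. ∎

### D.3 Proving Theorem 4

Let $c$ be the constant from Lemma D.3.

If $s>d^{1/(2c)}$, apply Lemma D.1 to $w$, and run the greedy algorithm at the value it returns. In this case $\log d=O(\log s)$, which gives the stated runtime.

Otherwise, Lemma D.3 finds an exact coreset in time $O(d\log s)$. If the coreset has at most $s$ distinct values, then $v^*=0$, and we set $v=0$. If it has $s+1$ distinct values, Lemma D.1 finds $v\in[v^*,(1+\varepsilon)v^*]$ in time $O(s\log s+s\log(2/\varepsilon))$.

Finally, run the greedy algorithm on all of $w$ at $v$. Step $j$ makes one search, for the last rank $r$ with $u_r\le q_j+\sqrt v$. This exposes $r$, and also $r+1$ if it exists, which is all that the step needs. By Lemma A.7, the run takes $O(d\log s)$ time. Since $v\ge v^*$, it succeeds and returns at most $s$ points of cost at most $v\le(1+\varepsilon)\,\mathsf{MDV}(w,s)$.

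The last two claims of the theorem follow from $s\log(2d/s)=O(d)$, and from $\log(2/\varepsilon)\le2d/s$ when $\varepsilon\ge2^{-d/s}$. ∎
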